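# Lower bounds for branch-and-cut with betweenness variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the branch-and-cut method for Minimum Linear Arrangement based on betweenness variables needs $n^{\Omega(n)}$ nodes on some unweighted graphs with $n$ vertices, whereas dynamic programming needs $2^n$ states. Sparse inequalities cannot remove this gap. Suppose that one has variables for all triples, branches on variables, and may use every valid inequality with at most $s$ nonzero coefficients. Then the worst-case tree size is $2^{\Theta(n\log(n^3/s))}$, for $s$ ranging from 12 to a small constant times $n^3$. The bound $n^{\Omega(n)}$ also holds for arbitrary disjunctions and locally valid cuts, provided they have at most $n^{1-\varepsilon}$ nonzero coefficients and discard no optimal arrangement. Both lower bounds have versions for graphs of bounded degree.

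**Keywords** Linear arrangement problem · Branch-and-cut · Sparse inequalities · Lower bounds

**Mathematics Subject Classification** 90C27 · 90C57 · 90C60

## 1 Introduction

An *arrangement* of a graph $G=(V,E)$ with $n$ vertices and $m$ edges is a bijection $\psi:V\to\{1,\dots,n\}$. Minimum Linear Arrangement (MinLA) asks for an arrangement minimizing $\sum_{\{i,j\}\in E}|\psi(i)-\psi(j)|$.

For a long time, the best exact method for sparse instances was dynamic programming over vertex subsets, which takes $O(2^nm)$ time [18] and stops at about 30 vertices. Caprara, Oswald, Reinelt, Schwarz and Traversi [5] raised this limit to about 100 vertices. Their branch-and-cut algorithm uses variables that record whether a vertex lies between the endpoints of an edge. They also report that further classes of inequalities bring little, and that on larger instances branching fails to close gaps that are small in relative terms. It is natural to ask whether better cuts or branching rules could make the method competitive with dynamic programming on every instance.

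In this paper we show that, within the usual rules of branch-and-cut, this requires dense inequalities. On suitable graphs the algorithm of [5] needs $n^{\Omega(n)}$ nodes, whichever variables it branches on. This remains true after adding *all* valid inequalities with at most $n^{3-\varepsilon}$ nonzero coefficients, although there are fewer than $n^3$ variables altogether. With variables for all triples, we determine the dependence on the number of nonzeros up to a constant factor in the exponent. A second lower bound allows *any* disjunctions and local cuts with at most $n^{1-\varepsilon}$ nonzeros, as long as no optimal arrangement is discarded. Sparsity of the graph is no remedy: for every $\gamma>1$, there is a family of graphs of bounded degree on which the algorithm of [5] needs more than $\gamma^n$ nodes.

Section 2 reviews earlier lower bounds and states the results formally. The instances are constructed in Sect. 3. Branching on variables is treated in Sect. 4 and general disjunctions in Sect. 5.

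We use the following notation. The optimal MinLA value is $\mathrm{LA}(G)$. An inequality is *$s$-sparse* if it has at most $s$ nonzero coefficients. The *density* of a set $\Gamma$ in a finite set $\Phi$ is $|\Gamma\cap\Phi|/|\Phi|$.

## 2 Branch-and-cut certificates

### 2.1 Previous lower bounds

Exponential lower bounds for branching on variables go back to Jeroslow [17] and Chvátal [6]. For general split disjunctions, superpolynomial bounds appear in [7,10,14]. They include a bound $2^{\Omega(n)}$ for the Traveling Salesman Problem [10]. Dey and Shah [12] separate branch-and-bound from dynamic programming on lot-sizing. These results allow dense splits, which ours do not, but they start from a fixed relaxation.

The closest work is that of Basu, Conforti, Di Summa and Jiang [3] on tree size versus sparsity. They prove that $s$-sparse splits need $\Omega(2^{d/(2s)})$ nodes on Jeroslow's instance in dimension $d$. The strength of all $s$-sparse valid inequalities, without branching, is studied in [11]. In proof complexity, bounds of the form $2^{\Omega(n\log n)}$ are known for tree-like resolution proofs of the pigeonhole principle [8,16].

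For MinLA itself, integrality gaps are known, see e.g. [9], but we are not aware of a published superexponential bound on tree size. Throughout, "superexponential" refers to the number of vertices and not to the number of variables.

### 2.2 Betweenness variables and their constraints

For distinct $i,k,j\in V$, the variable $x_{ikj}=x_{jki}$ indicates that $k$ lies between $i$ and $j$. As in [1], we allow variables for all triples. Let $\chi^\psi$ be the vector of an arrangement $\psi$. An inequality is *valid* if every $\chi^\psi$ satisfies it. If $T$ is the set of indices $ikj$ with $\{i,j\}\in E$, the objective is
$$\mathrm{cost}(x):=m+\sum_{t\in T}x_t .$$
The model of [5] keeps only the variables in $T$. It is the special case in which the other variables occur in no constraint, so our lower bounds apply to it.

We call an inequality *centered* if all its variables have the same middle index. Besides the bounds on the variables, the constraints of [5] that we need to cover are the following.

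- The *triangle equations* $x_{ikj}+x_{ijk}+x_{jik}=1$ are 3-sparse.
- The inequalities inherited from the cut polytope [5, Proposition 4] are centered. They include the path and cycle inequalities. With variables for all triples, these two classes follow from their 3-sparse members [2].
- A *star inequality* with center $r$ becomes centered after substituting $x_{rji}+x_{rij}=1-x_{irj}$.
- A *projected inequality* follows from the inequality being projected and from path inequalities.
- A *feasibility inequality* requires $\sum_{t\in T}|x_t-y_t|\ge1$ on the unit cube, for some $y\in\{0,1\}^T$ that comes from no arrangement.

### 2.3 Certificates and main results

A *certificate* for $G$ is a finite family of polyhedra such that

(i) for every optimal arrangement $\psi$, some member contains $\chi^\psi$;

(ii) $\mathrm{cost}(x)>\mathrm{LA}(G)-1$ for every point $x$ of every member.

The leaf relaxations of a completed branch-and-cut tree form a certificate, provided that no optimal arrangement has been cut off. Condition (ii) allows lower bounds to be rounded up. We consider two kinds of certificates.

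In an *$s$-sparse variable certificate*, each member is defined by equations $x_t=0$ or $x_t=1$ and by valid inequalities, each of which is $s$-sparse, centered, or a feasibility inequality.

In an *$s$-sparse general certificate*, each member is defined by feasibility inequalities and by arbitrary $s$-sparse inequalities, which need not be valid. This covers $s$-sparse disjunctions with any number of terms, and local cuts of any origin.

Replacing a constraint by valid inequalities that imply it preserves (i) and (ii). By Sect. 2.2, every tree of the algorithm of [5] therefore gives a 3-sparse variable certificate with one member per leaf. If star inequalities and their projections are omitted, it also gives a 3-sparse general certificate.

**Theorem 1** *There are constants $c>0$ and $\Delta_0$ with the following property. For all integers $n\ge\Delta\ge\Delta_0$, there is a connected unweighted graph with $n$ vertices and maximum degree at most $\Delta$ such that, for every $s\ge1$,*

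*(a) every $s$-sparse variable certificate has at least $(c\Delta^3/s)^{cn}$ members;*

*(b) every $s$-sparse general certificate has at least $(c\Delta/s)^{cn}$ members.*

**Theorem 2** *Let $s\ge12$ and allow variables for all triples. Every graph on $n$ vertices can be solved by a branch-and-cut tree with $2^{O(n\log(2+n^3/s))}$ nodes that branches on variables and uses only $s$-sparse valid inequalities.*

For $\Delta=n$, Theorems 1(a) and 2 give the tradeoff stated in the abstract. In particular, with branching on variables, trees of size $2^{O(n)}$ for all graphs require cuts with $\Omega(n^3)$ nonzeros. Taking $s=3$ and a large constant $\Delta$ gives the claim about bounded degree.

## 3 The instances

We construct graphs with very many optimal arrangements. In the following sections we show that a member of a certificate can contain only a tiny fraction of them.

### 3.1 Optimal arrangements

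The graph $H_t$ consists of $5t$ cliques of size 3, of *type $a$*, and $3t$ cliques of size 5, of *type $b$*, all disjoint, together with all edges between cliques of different types. It has $30t$ vertices. From now on, "clique" refers only to these sets.

An arrangement is *compact* if each clique occupies consecutive positions, in an internal order fixed once and for all. Its *word* lists the types of the cliques from left to right. Let
$$U:=aba\,ab\,aba,\qquad U':=aba\,ba\,aba .$$

**Proposition 1** *Every compact arrangement of $H_t$ whose word belongs to $\{U,U'\}^t$ is optimal.*

*Proof* The cost of an arrangement is the number of edges plus the number of vertex triples whose two outer vertices are adjacent.

We first verify the folklore fact that the cliques may be kept together. Given any arrangement, choose independently a uniformly random vertex of each clique, and arrange the cliques compactly in the order of the chosen vertices. The triples meeting three different cliques keep their total contribution in expectation. Every other triple either is a triangle, which always contributes 1, or spans a single edge inside a clique, and now contributes 0. Hence some compact arrangement is optimal.

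Consider an $a$-clique $A$ and a $b$-clique $B$ that are consecutive and preceded by $\alpha$ cliques of type $a$ and $\beta$ of type $b$. The cost with $A$ first exceeds the cost with $B$ first by
$$45\bigl(\alpha-(5t-1-\alpha)\bigr)-75\bigl(\beta-(3t-1-\beta)\bigr)=30(3\alpha-5\beta-1).$$
Up to a constant, the cost of a compact arrangement is thus the sum of $30(3\alpha-5\beta-1)$ over all $(\alpha,\beta)$ such that the $(\alpha+1)$th $a$ precedes the $(\beta+1)$th $b$. This is minimized by giving these letters the keys $3\alpha$ and $5\beta+1$ and sorting, with ties broken arbitrarily. The resulting words are those in $\{U,U'\}^t$. □

### 3.2 Windows

Given $n\ge\Delta\ge\Delta_0$, let $N$ be the largest power of 4 with $60(N+1)\le\Delta$, and put
$$\kappa:=\left\lfloor \frac{n}{60(N+1)}\right\rfloor,\qquad M:=\kappa N .$$
For large $\Delta_0$ we have $N\ge4$ and
$$N\ge\Delta/300,\qquad M\ge n/150. \tag{1}$$

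Lay out $\kappa$ copies of $H_{2N+2}$ one after another, each compactly with word $U^{2N+2}$. Append single vertices, regarded as cliques of size one, until there are $n$ vertices. Join the last vertex of each piece (copy or single vertex) to the first vertex of the next piece. This is our graph $G$. It is connected and has maximum degree $30N+34\le\Delta$.

In each copy, the cliques in the first and last occurrence of $U$ will never move. The other $10N$ cliques of type $a$ and $6N$ cliques of type $b$ are *movable*. Their places, called *slots*, form $N$ consecutive *windows* with word $UU$. There are $M$ windows in total, each with ten $a$-slots and six $b$-slots.

Let $\Psi$ be the set of compact arrangements obtained by permuting, within each copy, the movable cliques of each type among the slots of that type. Unless stated otherwise, probabilities refer to a uniformly random $\psi\in\Psi$.

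An order of the 16 cliques in a window is *admissible* if its word belongs to $\{U,U'\}^2$. There are $\nu:=4\cdot10!\cdot6!$ admissible orders.

**Observation 1** *Every $\psi\in\Psi$ is optimal, and it remains optimal if any of its windows are reordered admissibly.*

*Proof* In any arrangement of $G$, the edges of a copy cost at least $\mathrm{LA}(H_{2N+2})$ and each joining edge costs at least 1. By Proposition 1, all these bounds are attained. □

### 3.3 Improving directions

For distinct cliques $I,K,J$, let $\mathbf 1_{IKJ}$ be the incidence vector of the variables $x_{ikj}$ with $i\in I$, $k\in K$, $j\in J$. A *trio* is an ordered triple $\tau=(A,A',B)$ of distinct movable cliques of one copy, of types $a,a,b$. We define
$$\delta_\tau:=\mathbf 1_{ABA'}-\mathbf 1_{BAA'} .$$
The 45 variables of $\mathbf 1_{BAA'}$ belong to $T$, and those of $\mathbf 1_{ABA'}$ do not. This gives the following.

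**Observation 2** *We have $\mathrm{cost}(x+\lambda\delta_\tau)=\mathrm{cost}(x)-45\lambda$. Moreover, if $x$ lies in the unit cube and the variables of $\mathbf 1_{BAA'}$ take values in $[1/9,8/9]$, then $x$ satisfies all feasibility inequalities.*

The clique sizes 3 and 5 were chosen to obtain the next property. It says that a linear function that is nearly constant on the admissible orders of a window treats all trios of that window nearly alike. For a vector $f$, an arrangement $\psi\in\Psi$ and a window $w$, let $\mathrm{osc}_w(f,\psi)$ be the difference between the largest and smallest value of $f\cdot\chi$ over the admissible reorderings of $w$ in $\psi$.

**Proposition 2** *There is an absolute constant $C\ge1$ such that*
$$|f\cdot\delta_\tau-f\cdot\delta_{\tau'}|\le C\,\mathrm{osc}_w(f,\psi)$$
*whenever $\psi$ places the trios $\tau$ and $\tau'$ in the window $w$.*

*Proof* Consider functions on all $16!$ orders of the cliques in $w$. Let $\mathcal F$ be the space spanned by the functions that depend only on the relative order of one pair, or only on the middle element of one triple. The function $f\cdot\chi$ belongs to $\mathcal F$.

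For $g\in\mathcal F$, cliques $I,J$ and a set $L$ of other cliques of $w$, put
$$D_{IJ}(L):=g(L,I,J,\dots)-g(L,J,I,\dots),$$
where the two orders differ only in the exchange of $I$ and $J$. This depends only on the set $L$, and it is an affine function of the incidence vector of $L$. For $g=f\cdot\chi$ and $\tau=(A,A',B)$ we have
$$D_{AB}(\{A'\})-D_{AB}(\emptyset)=-2f\cdot\delta_\tau , \tag{2}$$
which is the four-arrangement identity used in [5, Proposition 2].

It suffices to prove that the left-hand side of (2) does not depend on $\tau$ whenever $g\in\mathcal F$ is constant on the admissible orders. Indeed, by linear algebra the difference of two such expressions is then a fixed linear combination of differences of values of $g$ at admissible orders. The coefficients are absolute constants, since $\mathcal F$ does not depend on the instance.

Let $g$ be such a function. The *profile* of $L$ is the pair $(\alpha,\beta)$ counting its cliques of each type, and we put $z(L):=3\alpha-5\beta$. Suppose that an affine function of $L$ vanishes on all sets of some profile that uses some but not all of the available cliques of each type. Exchanging cliques of equal type shows that the function depends only on the profile. We use this three times.

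*Two $a$-cliques.* They can be consecutive in an admissible order after the profiles $(1,1)$, $(2,2)$ and $(4,3)$. These points are not collinear, so $D_{AA'}\equiv0$.

*An $a$-clique and a $b$-clique.* Exchanging them turns $U$ into $U'$ after the profiles $(2,1)$ and $(7,4)$. Hence $D_{AB}(L)=\lambda_{AB}(z(L)-1)$ for some number $\lambda_{AB}$. It follows that
$$g(A,A',B,\dots)-g(B,A,A',\dots)=2\lambda_{A'B}-\lambda_{AB}.$$
The left-hand side is symmetric in $A$ and $A'$, because $D_{AA'}\equiv0$. Thus $\lambda_{AB}=\lambda_{A'B}=:\lambda_B$.

*Two $b$-cliques.* Let $\mu:=\lambda_B-\lambda_{B'}$. Moving $A$ one step to the right in both orders gives
$$g(L,B,A,B',\dots)-g(L,B',A,B,\dots)=D_{BB'}(L)-\mu(z(L)-6). \tag{3}$$
The factor $bab$ occurs in admissible words after the profiles $(1,0)$, $(3,1)$ and $(6,3)$, which are not collinear. So the right-hand side of (3) vanishes identically. Now take $L=\emptyset$ in the left-hand side and move $A$ one step to the left instead. We obtain
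$$0=D_{BB'}(\{A\})+\mu=-3\mu+\mu .$$

Hence all $\lambda_B$ have a common value $\lambda$, and the left-hand side of (2) equals $3\lambda$ for every trio. □

## 4 Branching on variables

Let $Q$ be a member of an $s$-sparse variable certificate for $G$, and let $F$ be its set of equations $x_t=0$ or $x_t=1$. We first show that few arrangements satisfy $F$ without leaving many windows unconstrained. We then use such windows to find a point of $Q$ of low cost.

### 4.1 Free windows

We say that $F$ *links* two distinct cliques $I$ and $K$ if it fixes a variable $x_{ikj}$ with $i\in I$, $k\in K$ and $j\notin I$. A window is *free* in $\psi$ if no two of its cliques are linked.

Reordering free windows changes no fixed variable. Indeed, if $i$ and $j$ lie in the same clique, then $x_{ikj}$ is constant on compact arrangements. Otherwise, the clique of $k$ is equal or linked to the clique of $i$, and likewise to that of $j$, so $i$ and $j$ stay on their sides of $k$.

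**Proposition 3** *The probability that $\chi^\psi$ satisfies $F$ and at least $M/2$ windows are not free in $\psi$ is at most $N^{-M/800}$.*

*Proof* Call such an arrangement *bad*, and write $N=4^h$. For $\ell=0,\dots,h$, divide the windows of each copy into *cells* of $N/4^\ell$ consecutive windows. Let $\Pi_\ell(\psi)$ record the cell of each movable clique. A value of $\Pi_\ell$ is *bad* if a bad arrangement attains it. If $\Pi_{\ell+1}(\psi)$ is bad, then so is $\Pi_\ell(\psi)$.

Condition on a bad value of $\Pi_\ell$ with $\ell<h$, and fix a bad arrangement attaining it. From each of its non-free windows select one linked pair $(I,K)$, along with the corresponding fixed variable $x_{ikj}$ and the clique $J$ containing $j$. The selected pairs are disjoint, and each lies within a cell.

Consider a cell with $q$ windows and $p\le q$ selected pairs. We reveal the subcells of some of its cliques in $\lceil p/4\rceil$ rounds. In each round, take a selected pair $(I,K)$ with neither clique revealed. If $J\ne K$ lies in this cell and is not yet revealed, reveal it. Then reveal $I$ and $K$. A round affects at most two selected pairs, so all rounds can be carried out.

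At most $3q/4$ cliques of the cell are revealed. Each of the four subcells has $10q/4$ slots of type $a$ and $6q/4$ of type $b$. Hence, given the past, a clique being revealed enters any prescribed subcell with probability at least $1/8$.

If $J\ne K$, there are two subcells that do not contain $J$ and lie on the same side of it. If $J=K$, take any two subcells. The two ways of placing $I$ in one of them and $K$ in the other give different values to $x_{ikj}$. So each round produces a violation of $F$ with conditional probability at least $1/64$.

There are at least $M/8$ rounds over all cells. Thus $\Pi_{\ell+1}$ is bad with conditional probability at most $e^{-M/512}$. Multiplying over the levels gives $e^{-hM/512}\le N^{-M/800}$. □

### 4.2 The lower bound

Put $\sigma:=\max\{s,50N^2\}$. If $f\cdot x\ge f_0$ is $s$-sparse or centered, then
$$\text{each copy has at most }2\sigma\text{ trios }\tau\text{ with }f\cdot\delta_\tau\ne0. \tag{4}$$
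Indeed, a variable occurs in at most two vectors $\delta_\tau$, and a given middle index occurs in at most $(10N)^2$ of them.

The next proof uses a conditioning step that is familiar from communication complexity, see [15].

**Proposition 4** *For large $\Delta_0$, the probability that $\chi^\psi\in Q$ and at least $M/2$ windows are free in $\psi$ is at most $(\sigma/N^3)^{M/4}$.*

*Proof* Suppose not. Then there is a set $W$ of $M/2$ windows such that
$$\Gamma:=\{\psi\in\Psi:\ \chi^\psi\in Q\text{ and all windows of }W\text{ are free in }\psi\}$$
has density greater than $2^{-M}(\sigma/N^3)^{M/4}=(\sigma/(16N^3))^{M/4}$ in $\Psi$.

In each window $w$, choose two disjoint triples of slots of types $a,a,b$. Let $\tau_w(\psi)$ and $\tau'_w(\psi)$ be the trios occupying them. By averaging, we can fix the values of all $\tau_w$ so that the density of $\Gamma$ in the resulting set $\Psi'\subseteq\Psi$ is no smaller.

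Now repeat the following step as long as possible. If some unused $w\in W$ and some trio $\tau$ satisfy
$$\Pr[\tau'_w=\tau\mid\Gamma\cap\Psi']>\frac1{4\sigma},$$
restrict $\Psi'$ by the condition $\tau'_w=\tau$ and mark $w$ as used.

In each copy, at least $6N$ cliques of type $a$ and $4N$ of type $b$ remain unassigned throughout. Hence $\Pr[\tau_w'=\tau\mid\Psi']\le1/(144N^3)$ before the step, and the step multiplies the density of $\Gamma$ in $\Psi'$ by more than $36N^3/\sigma$. A density is at most 1, so the process stops after fewer than $M/4$ steps. Let $W'$ be the set of unused windows of $W$, so that $|W'|>M/4$.

Choose $\psi$ uniformly from $\Gamma\cap\Psi'$, and give the windows of $W'$ independent, uniformly random admissible orders. Let $\bar x$ be the expected vector of the resulting arrangement, and put
$$x^*:=\bar x+\eta\sum_{w\in W'}\delta_{\tau_w},\qquad \eta:=\frac1{2C\nu}.$$
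We claim that $x^*\in Q$.

*Fixed variables.* The windows of $W'$ are free. Therefore $\bar x$ satisfies $F$, and each $\delta_{\tau_w}$ vanishes on the fixed variables.

*Sparse and centered inequalities.* Let $f\cdot x\ge f_0$ be any valid inequality of either kind. For given $\psi$, a variable depends on the order of at most one window, namely the one containing its middle vertex. So $f\cdot\chi$ is a constant plus one term for each $w\in W'$. The inequality holds when all terms are minimized simultaneously, and the mean of the term of $w$ exceeds its minimum by at least $\mathrm{osc}_w(f,\psi)/\nu$. Thus
$$f\cdot\bar x-f_0\ \ge\ \frac1\nu\sum_{w\in W'}\mathbb E\,\mathrm{osc}_w(f,\psi).$$
By (4) and the stopping rule, $f\cdot\delta_{\tau'_w(\psi)}=0$ with probability at least $1/2$. In that event Proposition 2 gives $\mathrm{osc}_w(f,\psi)\ge|f\cdot\delta_{\tau_w}|/C$. Hence
$$f\cdot\bar x-f_0\ge\eta\sum_{w\in W'}|f\cdot\delta_{\tau_w}|,$$
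and $x^*$ satisfies the inequality. In particular, $x^*$ lies in the unit cube.

*Feasibility inequalities.* Let $\tau_w=(A,A',B)$ with $w\in W'$. In a random admissible order, $B$ lies between $A$ and $A'$ with probability at most $25/45$. By symmetry, $A$ is the middle clique with probability between $2/9$ and $1/2$. Since $\eta\le1/9$, Observation 2 applies.

So $x^*\in Q$. By Observations 1 and 2, $\mathrm{cost}(x^*)\le\mathrm{LA}(G)-45\eta M/4$. For large $\Delta_0$ this is at most $\mathrm{LA}(G)-1$, contradicting (ii). □

*Proof of Theorem 1(a)* By choosing $c$ small, we may assume that $\Delta^3/s$ exceeds any given constant, since the claim is trivial when $c\Delta^3/s\le1$. By (1), we then have
$$N\ \ge\ N^3/\sigma=\min\{N^3/s,\,N/50\}\ \ge\ (\Delta^3/s)^{1/4}.$$
By Propositions 3 and 4, each member contains at most a fraction $2(\Delta^3/s)^{-M/3200}$ of $\Psi$. The members cover $\Psi$, and $M\ge n/150$. □

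### 4.3 A matching upper bound

It suffices to sort the vertices into blocks that are small enough to be described by sparse inequalities.

*Proof of Theorem 2* Let $r:=\lfloor s^{1/3}\rfloor$, and impose all $s$-sparse valid inequalities at every node. A set of at most $\max\{4,r+1\}$ vertices carries at most $s$ variables. The restriction of a feasible point $x$ to such a set is therefore a convex combination of arrangements of the set. All implications below follow from this fact.

We first find the two ends. Process the vertices one by one, maintaining $u,v$ such that $x_{ukv}=1$ for all other processed vertices $k$ and all feasible $x$. For a new vertex $w$, two branchings determine the middle of $\{u,v,w\}$, and the outer two become the new $u,v$. After at most $2n$ branchings we have $x_{iuj}=0$ for all $i,j$.

Now $x_{uij}+x_{uji}=1$, and the relation $i\prec j$ defined by $x_{uij}=1$ is transitive. Branching on $x_{uij}$ thus acts as a comparison, and cyclic answers give an infeasible node. A median can be found with linearly many comparisons [4]. Recursive halving therefore splits $V\setminus\{u\}$ into ordered blocks of size at most $r$ with $O(n\log(2+n/r))$ comparisons. At a feasible leaf, transitivity gives $i\prec j$ whenever $i$ is in an earlier block than $j$.

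Let $x$ be feasible at such a leaf. For each block, write the restriction of $x$ to the block and $u$ as a distribution over arrangements. These have $u$ at an end, and we may assume that it comes first. Sample the blocks independently and concatenate them after $u$. The mean $x'$ agrees with $x$ on all triples that contain $u$ or lie in one block.

For any other variable $x_{ikj}$, we may assume that $j$ and $k$ lie in different blocks. Both points satisfy $x_{ikj}=x_{uik}$ if the block of $j$ is later, and $x_{ikj}=x_{uki}$ if it is earlier. Hence $x=x'$ is a convex combination of arrangements, and the leaf needs no further branching. The depth of the tree is $O(n\log(2+n^3/s))$. □

## 5 General disjunctions and local cuts

General inequalities need not leave any window free. We replace free windows by sets of eight arrangements whose alternating sum isolates a trio. Throughout the section, $q\le N$ is a power of 4, and the windows of each copy are divided into *cells* of $q$ consecutive windows.

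### 5.1 Boxes

Give the first, third and fifth slot of each window the *colours* 1, 2 and 3. Their types are $a,a,b$. For a set $Z$ of windows, call the windows outside $Z$, and the cliques in their coloured slots, *live*. Let $\Phi(\psi,Z)$ consist of the arrangements obtained from $\psi$ by permuting the live cliques of each colour within each cell. For fixed $Z$ these sets partition $\Psi$, and each is a product of three factors, one per colour.

A *box* is a choice of two elements of each factor, numbered 0 and 1 and possibly equal. It has eight *corners* $\psi^\epsilon$, $\epsilon\in\{0,1\}^3$, and we put
$$D:=\sum_{\epsilon}(-1)^{\epsilon_1+\epsilon_2+\epsilon_3}\chi^{\psi^\epsilon}.$$
A set of three cliques is *active* if $D$ is nonzero on a variable with one vertex in each of them. A live clique has two slots in the box, and its *range* is the interval they span.

**Observation 3** *We have $D_{ikj}=0$ unless $i,k,j$ belong to live cliques $I,K,J$ of three different colours in one cell. In that case $D_{ikj}=\pm2$ if exactly one of the two slots of $K$ lies in the ranges of both $I$ and $J$, and $D_{ikj}=0$ otherwise.*

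*Proof* If a colour is missing, or if the three colours occur and one clique is alone in its cell, then the relative order of $i,k,j$ does not depend on one coordinate of $\epsilon$. For the second claim, write $x_{ikj}=(1-y_iy_j)/2$, where $y_i,y_j=\pm1$ give the sides of $k$ on which $i$ and $j$ lie. For a fixed slot of $K$, the alternating sum over the other two colours is $\pm2$ if the slot lies in both ranges and 0 otherwise. The sign depends only on the directions in which $I$ and $J$ move. □

A box *realizes* a trio $\tau$ if $D$ equals $2\delta_\tau$ or $-2\delta_\tau$ on the variables with one vertex in each clique of $\tau$. By the triangle equation, the three values of $D$ on a vertex triple sum to zero. Hence, if the value with the colour-3 clique in the middle is nonzero, exactly one of the other two is nonzero, and the box realizes a trio on these three cliques.

We now show that a dense set of arrangements contains a box realizing many trios. The first step is the classical counting of boxes that goes back to Erdős [13].

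**Proposition 5** *Let $|Z|\le M/2$, and let $\Gamma$ have density greater than $\theta:=(64q^{-1/8})^{M/8}$ in $\Phi(\psi,Z)$. Then $\Phi(\psi,Z)$ contains a box with all corners in $\Gamma$ that realizes at least $M/4$ trios.*

*Proof* By three applications of the Cauchy–Schwarz inequality, a uniformly random box has all corners in $\Gamma$ with probability greater than $\theta^8$.

Let $\rho_g$ be the permutation of the live windows that takes the window of each colour-$g$ clique under choice 0 to its window under choice 1. The restrictions of $\rho_1,\rho_2,\rho_3$ to the cells are $3M/q$ independent uniform permutations. For a uniform permutation of $p\le q$ elements, the number $\mathrm{cyc}$ of cycles satisfies
$$\mathbb E\,q^{\mathrm{cyc}}=\binom{q+p-1}{p}\le4^q .$$
By Markov's inequality, $\sum_g\mathrm{cyc}(\rho_g)\ge M/8$ has probability at most $64^Mq^{-M/8}=\theta^8$. So we can fix a box with all corners in $\Gamma$ and fewer than $M/8$ cycles in total.

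Number the live windows $1,\dots,M'$ from left to right, where $M'\ge M/2$. Form a graph on $\{0,\dots,M'\}$ by joining $u<v$ if $\{u+1,\dots,v\}$ is invariant under $\rho_1$. The edges of a spanning forest give intervals whose incidence vectors are linearly independent and constant on the cycles of $\rho_1$. Hence at most $2\,\mathrm{cyc}(\rho_1)$ nodes are non-isolated. Also, at most $\mathrm{cyc}(\rho_2)$ of the sets $\{1,\dots,u\}$ with $u\ge1$ are invariant under $\rho_2$.

Discard a live window $u$ if it is non-isolated, if $\rho_3(u)=u$, or if one of $\{1,\dots,u\}$ and $\{1,\dots,\rho_3(u)\}$ is invariant under $\rho_2$. Fewer than $M/4$ windows are discarded.

For each remaining $u$, let $B$ be the colour-3 clique that moves from $u$ to $v:=\rho_3(u)$. The colour-1 slots between the two slots of $B$ are those of the windows $\min\{u,v\}+1,\dots,\max\{u,v\}$. This set is not invariant under $\rho_1$, so the range of some colour-1 clique contains exactly one slot of $B$. By the condition on $\rho_2$, that slot also lies in the range of a colour-2 clique. By Observation 3, the box realizes a trio containing $B$. Different $u$ give different $B$. □

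### 5.2 The lower bound

Let $Q$ be a member of an $s$-sparse general certificate for $G$, and let $\Gamma:=\{\psi\in\Psi:\chi^\psi\in Q\}$. A *$\Gamma$-box* is a box, in any of the sets $\Phi(\psi,Z)$, with all corners in $\Gamma$.

**Proposition 6** *For every trio $\tau$ there are nonnegative weights $\omega_\tau(S)$, on the sets $S$ of three movable cliques other than that of $\tau$, with the following properties. Their sum is at most $2s$, and in every $\Gamma$-box realizing $\tau$ the active sets have total weight at least 1.*

*Proof* Otherwise, the minimax theorem gives a distribution on the $\Gamma$-boxes realizing $\tau$ under which each such $S$ is active with probability less than $1/(2s)$. Let $\bar x$ be the expected vector of a uniformly random corner of a random box.

Let $f\cdot x\ge f_0$ be any $s$-sparse inequality that holds on $\Gamma$. Its variables belong to at most $s$ of the sets $S$. With probability at least $1/2$ none of these is active, and then
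$$2|f\cdot\delta_\tau|=|f\cdot D|\le\sum_\epsilon\bigl(f\cdot\chi^{\psi^\epsilon}-f_0\bigr).$$
The right-hand side is always nonnegative, so taking expectations gives $|f\cdot\delta_\tau|\le8(f\cdot\bar x-f_0)$. Thus $x^*:=\bar x+\delta_\tau/8$ satisfies all $s$-sparse inequalities defining $Q$ and lies in the unit cube.

Write $\tau=(A,A',B)$. On each variable of $\mathbf 1_{BAA'}$ we have $D=\pm2$, so at least two corners take the value 0 and at least two take the value 1. These coordinates of $x^*$ therefore lie in $[1/8,5/8]$. By Observations 1 and 2, $x^*\in Q$ and $\mathrm{cost}(x^*)=\mathrm{LA}(G)-45/8$, contradicting (ii). □

So each realized trio must be accompanied by an active set from a short weighted list. A random arrangement is unlikely to show many such coincidences.

**Proposition 7** *With $k:=\lfloor M/12\rfloor$, we have*
$$\Pr[\psi\in\Gamma]\le2^M\theta+\bigl(4800\,e^6sq^3/N\bigr)^k .$$

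*Proof* Call $\psi\in\Gamma$ *rich* if $\Gamma$ has density greater than $\theta$ in $\Phi(\psi,Z)$ for all $Z$ with $|Z|\le M/2$. For each $Z$, the members of $\Gamma$ violating this condition have probability at most $\theta$. So the members that are not rich have probability at most $2^M\theta$.

A *pattern* is a pair $(\tau,S)$ as in Proposition 6, with weight $\omega_\tau(S)$. It *occurs* in $\psi$ if the cliques of $\tau$ share a cell and the cliques of $S$ share a cell. Let $Y(\psi)$ be the sum of the products of the weights over all sequences of $k$ patterns that occur in $\psi$ and use pairwise disjoint sets of cliques.

Let $\psi$ be rich, and consider such a sequence of length less than $k$. Let $Z$ be the set of windows containing its cliques, so that $|Z|\le6k\le M/2$. Proposition 5 gives a $\Gamma$-box in $\Phi(\psi,Z)$ realizing at least $M/4$ trios. By Proposition 6, these trios and the active sets of the box form patterns of total weight at least $M/4$. By Observation 3, these patterns occur in $\psi$ and use only live cliques, so each extends the sequence. Hence
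$$Y(\psi)\ge(M/4)^k\quad\text{for every rich }\psi. \tag{5}$$

We next bound the mean of $Y$. A pattern uses $j\in\{4,5,6\}$ cliques. There are at most $N^{j-3}q^3$ ways of assigning windows to them so that it occurs, because the second and third clique of $\tau$ and the last clique of $S$ outside $\tau$ are confined to known cells.

Any $h$ given movable cliques land in prescribed windows with probability at most $(e/N)^h$. This follows by applying the bound $p(p-1)\cdots(p-i+1)\ge(p/e)^i$ to each copy and type. A given sequence of $k$ disjoint patterns therefore occurs with probability at most $(e^6q^3/N^3)^k$.

There are at most $600\kappa N^3=600MN^2$ trios, so the total weight of all patterns is at most $1200sMN^2$. Thus
$$\mathbb E\,Y\le\bigl(1200\,e^6sq^3M/N\bigr)^k,$$
and the claim follows from (5) and Markov's inequality. □

*Proof of Theorem 1(b)* As in part (a), we may assume that $\Delta/s$, and hence $N/s$, exceeds any given constant. Let $q$ be the largest power of 4 with $q^4\le N/s$, so that $q\ge(N/s)^{1/4}/4$. By Proposition 7, each member contains at most a fraction
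$$\bigl(4q^{-1/64}\bigr)^M+\bigl(4800\,e^6/q\bigr)^{\lfloor M/12\rfloor}$$
of $\Psi$. By (1), this is $(\Delta/s)^{-\Omega(n)}$. The members cover $\Psi$, and the bound follows. □

### 5.3 Concluding remarks

Condition (i) excludes rules that discard optimal arrangements on grounds of symmetry or dominance. Exact symmetry, however, is not the source of the difficulty. Add to the unit edge weights distinct positive amounts summing to less than $1/n$. The weighted graph has no nontrivial automorphism, and on the unit cube its objective exceeds $\mathrm{cost}(x)$ by less than 1. A tree that solves it without cutting off any arrangement is therefore a certificate for $G$, and Theorem 1 applies.

The constant $c$ is very small, so the results concern worst-case growth and make no prediction for instances of benchmark size.

Two questions remain open. First, for $\Delta=n$, Theorem 1(b) is superexponential only for $s=o(n)$. It cannot extend to $s\ge n^2\log n$: splitting $T$ into groups of at most $s$ variables and fixing each group sum gives a general certificate with at most $(s+1)^{\lceil|T|/s\rceil}=2^{O(n)}$ members. The threshold in between is unknown. Second, we do not know whether graphs of one fixed maximum degree can force the algorithm of [5] to use $2^{\omega(n)}$ nodes.
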